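# SPAN, DO NOT COUNT: CONSTRAINED LIST LEARNING AND THE PRICE OF NONLINEARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may name any ℓ labels needs $O((d+\log(1/\delta))/\varepsilon)$ realizable examples, where $d$ is the ℓ-DS dimension. Lists in applications obey further rules, such as category quotas, slot assignments, and pairwise conflicts. We characterize PAC learnability under every rule that bounds the length by ℓ and is preserved when labels are deleted. The characterizing dimension $d$ is defined through minimal forbidden lists.

We then ask whether ℓ still disappears from the sample complexity. It does when the feasible lists are the independent sets of a linear matroid, which covers quotas and slot assignments. It does not for general matroids. We construct a matroid of rank at most ℓ and a class of dimension $d$ that require

$$\Omega\left(\frac{\ell d+\log(1/\delta)}{\varepsilon}\right)$$

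examples. Up to logarithmic factors, no constraint is worse.

The failure lies in the relation between density and dimension. For every matroid, the optimal fixed-design risk is given exactly by a nullity density. A linear representation bounds this density by $d$, while the matroid axioms allow it to reach $\Omega(\ell d)$. The recent sharp Sauer and density theorems therefore do not follow from those axioms, even approximately.

## 1 Introduction

A list predictor is correct when the true label is among its suggestions. The standard model limits only the number of suggestions. A recommendation page, however, may allow two items per genre and five per department. A clinic may have ℓ specialists, each able to test one diagnosis from their own field. Such rules change what can be learned. Suppose a list may hold one label per category. On an infinite domain, the class of all functions into $\{a,b\}$ is trivial if $a$ and $b$ lie in different categories, and unlearnable if they share one.

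The unconstrained problem is settled. The DS dimension of Daniely & Shalev-Shwartz (2014) characterizes multiclass learnability (Brukhim et al., 2022), and its list version $d$ characterizes list learnability (Charikar & Pabbaraju, 2023). Hanneke et al. (2026b) proved a sharp Sauer lemma by the polynomial method. Pabbaraju (2026) used that method to bound one-inclusion density by $d$. Dewasurendra (2026) identified density as the exact value of fixed-design transduction and obtained the minimax sample complexity

$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon}\right),$$

which also appears independently in the revised version of Pabbaraju (2026). An earlier factor ℓ came from voting, and selecting one predictor removes it.

This leaves open why length is free, and whether it stays free when lists have structure. The unconstrained theory uses a layer-cake identity, an orientation theorem, and a peeling argument. All three have matroid versions, so one might expect the whole theory to hold for matroids.

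That expectation is false. Exact transduction extends to every matroid, and the optimal PAC bound extends to matroids representable over a field. For general matroids, every learner can be forced to pay the factor ℓ.

The lower bound starts from a dense subset of the grid $[N]^2$. For ordinary lists of length $0.996N$, a subset that can be peeled must omit a constant fraction of the cells. We find a matroid of rank at most $0.996N$ for which omitting $O(N)$ cells suffices. We choose the peeling order at random and build the matroid afterward. The order demands about $N^2$ dependencies among $N$ labels. They overlap little on small sets, so they can all be imposed if the rank is truncated before they interact. The resulting subset is dense enough to be imposed on every pair among $\Omega(N)$ inputs while leaving each label unpredictable.

Several earlier results are close to ours. Bressan et al. (2025) characterize cost-sensitive learnability over finite alphabets through cubes on subsets of labels. We allow infinite alphabets and input-dependent rules, and we study the dependence on ℓ. Hanneke et al. (2026a) treat the opposite situation, in which the truth is a set of labels. Our linear upper bound adapts the proofs of Hanneke et al. (2026b) and Pabbaraju (2026), and our transduction theorem adapts that of Dewasurendra (2026). The main new ingredient is the hard matroid. Its construction combines the predimension method of Hrushovski (1993) with a random tournament and a truncation.

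**Contributions.** We prove:

- A characterization of learnability under every downward-closed constraint of width ℓ, with sample complexity $\widetilde O(\ell d/\varepsilon)$.
- The optimal bound $O((d+\log(1/\delta))/\varepsilon)$ for linear matroids of any rank.
- A lower bound $\Omega((\ell d+\log(1/\delta))/\varepsilon)$ for a single matroid used at every input.
- Exact randomized and deterministic fixed-design values for all matroids.

| Feasible lists | Upper bound | Lower bound |
|---|---|---|
| Any ℓ labels (prior work) | $O(d/\varepsilon)$ | $\Omega(d/\varepsilon)$ |
| Linear matroid | $O(d/\varepsilon)$ | $\Omega(d/\varepsilon)$ |
| General matroid | $\widetilde O(\ell d/\varepsilon)$ | $\Omega(\ell d/\varepsilon)$ |
| Any constraint of width ℓ | $\widetilde O(\ell d/\varepsilon)$ | $\Omega(\ell d/\varepsilon)$ |

Table 1: Realizable sample complexity at small constant δ. Upper bounds hold for every class and constraint in the row. Lower bounds are worst case.

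## 2 Setup and main result

Let $\mathcal X$ and $\mathcal Y$ be countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A *constraint* $\mathcal A$ assigns to each input $x$ a family $\mathcal A_x$ of *feasible* subsets of $\mathcal Y$. Each family contains all singletons and is closed under taking subsets. The constraint has *width* ℓ if every feasible set has at most ℓ labels. A *circuit* is a minimal infeasible set, so it has between 2 and $\ell+1$ labels.

A predictor $g$ is feasible if $g(x)\in\mathcal A_x$ for all $x$. Its error is $\mathrm{err}_P(g)=\mathbb P[Y\notin g(X)]$. We assume that $Y=h^\star(X)$ almost surely for some $h^\star\in\mathcal H$. Let $m_{\mathcal H,\mathcal A}(\varepsilon,\delta)$ be the least sample size at which some randomized learner, for every such $P$, returns a feasible predictor of error at most ε with probability at least $1-\delta$.

Fix inputs $x_1,\dots,x_m$ and a finite $F\subseteq\mathcal Y^m$. An *edge* in direction $i$ is a maximal set of vectors in $F$ that agree outside coordinate $i$. We identify an edge with its set of $i$th labels.

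A nonempty finite $F$ is a *pseudo-cube* if, for every $f\in F$ and every $i$, the edge through $f$ in direction $i$ contains a circuit of $\mathcal A_{x_i}$ that contains $f_i$. The *dimension* $d(\mathcal H,\mathcal A)$ is the supremum of those $m$ for which some restriction of $\mathcal H$ to $m$ inputs contains a pseudo-cube. When all sets of at most ℓ labels are feasible, this is the ℓ-DS dimension.

Three facts follow directly from the definition. A product of circuits is a pseudo-cube. A coordinate projection of a pseudo-cube is a pseudo-cube. Finally, a finite set containing no pseudo-cube can be *peeled*: it can be emptied by repeatedly deleting a vector that, in some direction, lies in no circuit of its current edge.

We call $\mathcal A$ a *matroid constraint* if each $\mathcal A_x$ consists of the independent sets of a matroid, whose rank function we write as $r$. A set $B$ *spans* a label $a$ if $r(B+a)=r(B)$. In a pseudo-cube, each label is thus spanned by the other labels on its edge. A matroid constraint is *linear* if there is one field over which every finite restriction of every $\mathcal A_x$ is representable. Cardinality bounds, disjoint or nested quotas, and assignments to slots are all linear over $\mathbb R$, since they are gammoids (see Oxley, 2011).

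**Theorem 1 (Sample complexity of constrained lists).** *There are universal constants $c,C>0$ for which the following holds. Let $\mathcal A$ have width ℓ, let $d=d(\mathcal H,\mathcal A)$, and let $\varepsilon,\delta\in(0,1/2)$.*

1. *The class is learnable under $\mathcal A$ if and only if $d<\infty$. For $1\le d<\infty$,*
$$m_{\mathcal H,\mathcal A}(\varepsilon,\delta)\le C\,\frac{\ell d\log(2d)+d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$
2. *If $\mathcal A$ is linear, then*
$$m_{\mathcal H,\mathcal A}(\varepsilon,\delta)\le C\,\frac{d+\log(1/\delta)}{\varepsilon}.$$
3. *For all $\ell,d\ge1$, there are a matroid of rank at most ℓ and a finite class of dimension $d$ such that, with this matroid as the constraint at every input and for $\varepsilon,\delta\le c$,*
$$m_{\mathcal H,\mathcal A}(\varepsilon,\delta)\ge c\,\frac{\ell d+\log(1/\delta)}{\varepsilon}.$$

Part 2 is minimax optimal because ordinary lists are linear (Dewasurendra, 2026, Theorem 1). When $d=0$, the possible labels at each input form a feasible list, and no examples are needed.

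## 3 Exact transduction for every matroid

In the fixed-design game, the learner sees all coordinates of a target $f\in F$ except a uniformly random one, and it returns a feasible list for the hidden coordinate. A rule therefore assigns a possibly random list to each edge. The *load* of $f$ is the expected number of its $m$ edges whose lists miss it. Its risk is its load divided by $m$.

For a matroid constraint, define

$$\mathrm{Dens}(F)=\frac1{|F|}\sum_e\big(|e|-r(e)\big),\qquad \mu(F)=\max_{\varnothing\ne G\subseteq F}\mathrm{Dens}(G).$$

The sum runs over edges in all directions, and each rank is taken in the matroid of that direction.

**Theorem 2 (Exact matroid transduction).** *For every matroid constraint and every nonempty finite $F\subseteq\mathcal Y^m$, the minimax fixed-design risk is $\mu(F)/m$ for randomized rules and $\lceil\mu(F)\rceil/m$ for deterministic rules.*

For cardinality constraints this is Theorem 3 of Dewasurendra (2026), which extends Asilis et al. (2024).

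*Proof.* By the minimax theorem, the optimal randomized maximum load equals

$$\max_w\sum_e\ \min_{I\subseteq e\text{ independent}}w(e\setminus I),$$

where $w$ ranges over probability vectors on $F$. Put $U_t=\{f:w_f\ge t\}$. Every independent $I\subseteq e$ satisfies $|I\cap U_t|\le r(e\cap U_t)$. Choosing $I$ greedily in order of decreasing weight gives equality for all $t$ at once. The sum over edges is therefore

$$\int_0^\infty\sum_e\big(|e\cap U_t|-r(e\cap U_t)\big)\,dt\le\mu(F)\int_0^\infty|U_t|\,dt=\mu(F).$$

Equality holds when $w$ is uniform on a densest subset.

Deterministic loads are integers, so some load is at least $D=\lceil\mu(F)\rceil$. To attain $D$ we use the theorem of Rado (1942). It states that subsets $B_1,\dots,B_k$ of a matroid have distinct representatives forming an independent set if and only if any $j$ of them have a union of rank at least $j$.

Give $F\times[m]$ the direct sum of the matroids on the edges. For each $f$, take $m-D$ copies of $\{f\}\times[m]$. For nonempty $G\subseteq F$, the rank of $G\times[m]$ is

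$$\sum_e r(e\cap G)=\big(m-\mathrm{Dens}(G)\big)|G|\ge(m-D)|G|.$$

So the representatives exist. They form an independent list on each edge and cover each vector $m-D$ times. □

The next lemma turns load bounds into PAC bounds. It combines the suffix averaging of Aden-Ali et al. (2023) with the selection step of Dewasurendra (2026). Selection matters here because it preserves feasibility, whereas a vote among feasible lists need not be feasible.

**Lemma 3 (From load to error).** *Let Λ assign a set of labels to each input, and let $D(\cdot)$ be nondecreasing. Suppose that every set of $m$ distinct inputs has a fixed-design rule with load at most $D(m)$ at every pattern of $\mathcal H$ whose labels lie in Λ. If $4$ divides $n$ and $\delta<1/2$, then $2n$ examples suffice to return a feasible $\widehat g$ such that, with probability at least $1-\delta$,*

$$\mathrm{err}_P(\widehat g)\le\mathrm{err}_P(\Lambda)+O\left(\frac{D(n)+\log(1/\delta)}{n}\right).$$

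Appendix A contains the proof.

## 4 A linear representation removes the width

**Theorem 4 (Density under linear constraints).** *Let $\mathcal A$ be linear, and let $F$ be a nonempty finite subset of a restriction of $\mathcal H$. Then $\mu(F)\le d(\mathcal H,\mathcal A)$.*

The proof follows Hanneke et al. (2026b) for the spanning step and Pabbaraju (2026) for the counting step. Linear functionals replace their polynomials of degree below ℓ.

*Proof.* Let $Y_i$ be the finite set of labels used in coordinate $i$. Let $\phi_i$ represent its matroid by vectors over the field $\mathbb F$. Let $E_i\subseteq\mathbb F^{Y_i}$ be the space of functions $\lambda\circ\phi_i$, with λ a linear functional. The restriction of $E_i$ to a set $B$ has dimension $r(B)$. If $B$ does not span $a$, some function in $E_i$ vanishes on $B$ and is nonzero at $a$.

For $I\subseteq[m]$, let $W_I\subseteq\mathbb F^F$ be the span of the products $\prod_i g_i(f_i)$ with $g_i\in E_i$ for all $i\notin I$. The factors with $i\in I$ are arbitrary, so $W_{[m]}=\mathbb F^F$. We claim that

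$$W_I\subseteq\sum_{i\in I}W_{I-i}\qquad\text{whenever }|I|>d.\tag{1}$$

The projection $F|_I$ contains no pseudo-cube, so we may peel it. Suppose $z$ is deleted in direction $i$. Choose $g\in E_i$ that is nonzero at $z_i$ and zero at the other labels of its current edge, and define

$$u_z(y)=g(y_i)\prod_{j\in I-i}\mathbf 1[y_j=z_j].$$

This function is nonzero at $z$ and vanishes at every vector deleted later. By triangularity, the functions $u_z$ form a basis of the functions on $F|_I$. Multiplying $u_z$ by one factor from $E_j$ for each $j\notin I$ gives a member of $W_{I-i}$. This proves (1).

Extend a basis of each $E_i$ to a basis of $\mathbb F^{Y_i}$, and call the added functions *high*. By repeated use of (1), the products of basis functions with at most $d$ high factors span $\mathbb F^F$. Choose a basis $\mathcal B$ of $\mathbb F^F$ among these products.

Fix $i$. If the $i$th factor of a product is not high, then on each edge $e$ in direction $i$ the product restricts to a member of $E_i|_e$. The functions with this property form a space of dimension $\sum_e r(e)$, summed over direction $i$. Hence at least $\sum_e(|e|-r(e))$ members of $\mathcal B$ have a high $i$th factor. Summing over $i$ gives $|F|\,\mathrm{Dens}(F)\le d|\mathcal B|=d|F|$. The same argument applies to every nonempty subset of $F$. □

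Counting the spanning products also gives a Sauer inequality. If every coordinate uses one linear matroid of rank $r$ on $k$ labels, then

$$|F|\le\sum_{j=0}^{d}\binom mj(k-r)^j r^{m-j}.\tag{2}$$

*Proof of Theorem 1, part 2.* Let $F$ be a restriction of $\mathcal H$ to $m$ inputs. By Theorems 2 and 4, every finite subset of $F$ has a deterministic rule of load at most $d$. Encode these rules in $\{0,1\}^{F\times[m]}$, and take a pointwise convergent subsequence along finite subsets that exhaust $F$. The limit has load at most $d$. Its lists are feasible because all their finite subsets are. Apply Lemma 3 with $\Lambda\equiv\mathcal Y$ and $D\equiv d$. □

## 5 Counting boxes handles every constraint

For an arbitrary constraint, we first shrink the alphabet with an ordinary list learner, as in Brukhim et al. (2022). Assume $1\le d<\infty$.

**Lemma 5 (Alphabet reduction).** *For $K=\ell(d+1)$, the ordinary $K$-DS dimension of $\mathcal H$ is at most $d$.*

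*Proof.* Otherwise some restriction to $d+1$ inputs contains a nonempty finite $G$ whose edges all have more than $K$ labels. Peel $G$ with respect to $\mathcal A$. The labels deleted through one edge form a feasible set. Indeed, if they contained a circuit, its first member could not have been deleted through that edge. Each edge thus accounts for at most ℓ deletions. There are at most $(d+1)|G|/(K+1)$ edges, so $|G|\le K|G|/(K+1)$, a contradiction. □

The second step uses the number of shattered configurations as a potential, an idea used for partial binary classes by Alon et al. (2021). A *box* is a set $I$ of coordinates together with a circuit $C_i$ for each $i\in I$. We say that $F$ *contains* the box if $\prod_{i\in I}C_i\subseteq F|_I$. Every nonempty $F$ contains the box with $I=\varnothing$. Let $s(F)$ be the number of boxes that $F$ contains.

**Lemma 6 (Box potential).** *Under any constraint, every nonempty finite $F$ has a randomized fixed-design rule with load at most $\log s(F)$.*

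*Proof.* For a label $a$, let $F_a=\{(f_2,\dots,f_m):f\in F,\ f_1=a\}$. For a box π that uses only coordinates $2,\dots,m$, let $B_\pi$ be the set of labels $a$ such that $F_a$ contains π.

Suppose $B_\pi$ is nonempty and contains $c_\pi$ circuits. Removing one label from each circuit leaves a feasible set, and the removed labels are feasible singletons. So at most $1+c_\pi$ feasible lists cover $B_\pi$. Also, $F$ contains π and its $c_\pi$ extensions by these circuits. Different choices of π give different boxes.

Collect the covering lists for all π, with multiplicity. There are at most $s(F)$ of them, and $a$ belongs to at least $s(F_a)$. For any possible first label $a$, a uniformly chosen list therefore misses $a$ with probability at most

$$1-\frac{s(F_a)}{s(F)}\le\log\frac{s(F)}{s(F_a)}.$$

Use this list for coordinate 1. For the later coordinates, observe $f_1$ and recurse on $F_{f_1}$. The bounds telescope, and the final potential is 1. □

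*Proof of Theorem 1, part 1.* By Lemma 5 and part 2, we can use $O((d+\log(1/\delta))/\varepsilon)$ examples to learn an ordinary $K$-list predictor Λ of error at most $\varepsilon/2$, with probability at least $1-\delta/2$. The number of circuits inside any $\Lambda(x)$ is at most

$$\sum_{j\le\ell+1}\binom Kj\le J:=\big(e(d+1)\big)^{\ell+1}.$$

Let $F$ consist of the patterns of $\mathcal H$ on $m$ inputs whose labels lie in Λ. Every box in $F$ is a pseudo-cube, so it has at most $d$ coordinates. Hence

$$\log s(F)\le\log\sum_{j\le d}\binom mjJ^j\le d\log J+d\log\frac{e\max\{m,d\}}{d}.\tag{3}$$

Apply Lemmas 6 and 3 to fresh examples, with the right side of (3) as $D(m)$. Solving for the sample size gives the stated bound. Appendix C shows that finite dimension is necessary. □

## 6 A matroid that restores the factor ℓ

**Proposition 7 (Dimension one and density of order ℓ).** *There is a universal $c_0>0$ with the following property. For every $\ell\ge1$, there are a loopless matroid $M$ of rank at most ℓ on at most $\ell+1$ labels, an integer $n\ge c_0\ell$, and a nonempty class $F$ on $n$ inputs such that $F$ has dimension one under $M$ and every edge satisfies*

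$$r(e)\le\left(1-\tfrac1{500}\right)|e|.$$

*In particular, $\mu(F)\ge n/500$.*

For ℓ below any fixed threshold, take one input with two labels and the uniform matroid of rank one. From now on ℓ is large, and $N$ is the largest multiple of 1000 that is at most ℓ.

**The peeling order.** For each unordered pair of labels in $[N]$, independently choose a uniform orientation and an independent uniform *time* $t(ab)\in[N]$. Let κ be a large universal integer. For $\kappa<s\le N$, put

$$\mathrm{In}_a(s)=\{b:b\to a,\ t(ab)<s\},\qquad \mathrm{Out}_a(s)=\{b:a\to b,\ t(ab)\le s\}.$$

For $s=\kappa$, define both sets to be empty. Write $P_a(s)$ for their union.

We want a matroid of large rank in which each $\mathrm{In}_a(s)$ spans $\mathrm{Out}_a(s)$. Its dual will be $M$. For $T\subseteq[N]$, define

$$\nu_a(T)=\max_{\kappa\le s\le N}\big(|T\cap P_a(s)|-|\mathrm{In}_a(s)|\big),\qquad \psi(T)=|T|-\sum_{a\in[N]}\nu_a(T).$$

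The quantity $\nu_a(T)\ge0$ counts the dependencies that the requirements at $a$ force inside $T$. On very large sets ψ is negative, so it cannot serve directly as a rank. The next lemma gives a range of sizes on which it is large.

**Lemma 8 (Barrier).** *If κ is a large enough constant and $N$ is large, there is an outcome of the random choices for which at most $\kappa N$ pairs have time at most κ and*

$$\psi(T)\ge N/250\qquad\text{whenever }N/100\le|T|\le N/50.$$

The proof is in Appendix B. Fix such an outcome, and put $R=N/250$.

**Lemma 9 (Truncation at the barrier).** *There is a matroid $M^*$ on $[N]$ of rank at least $R$ in which $\mathrm{In}_a(s)$ spans $\mathrm{Out}_a(s)$ for all $a$ and $s$. Every set of more than $N/50$ labels spans $M^*$.*

*Proof.* Each $\nu_a$ is nondecreasing. It is also supermodular. To see this, let $s\le s'$ attain the maxima for $T$ and $T'$, exchanging the two sets if necessary. Since $P_a(s)\subseteq P_a(s')$, counting each label gives

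$$|T\cap P_a(s)|+|T'\cap P_a(s')|\le|T\cap T'\cap P_a(s)|+|(T\cup T')\cap P_a(s')|.$$

Hence $\nu_a(T)+\nu_a(T')\le\nu_a(T\cap T')+\nu_a(T\cup T')$. It follows that ψ is submodular and that $\psi(T+b)\le\psi(T)+1$. Define

$$\rho(B)=\min\Big(\{R\}\cup\{\psi(T):B\subseteq T,\ |T|\le N/50\}\Big).$$

When $\rho(B)<R$, call a minimizing $T$ a *witness* for $B$. By Lemma 8, every witness has fewer than $N/100$ labels.

The function ρ is integer valued and nondecreasing. It satisfies $\rho(B+b)\le\rho(B)+1$. This is immediate if $\rho(B)=R$, and otherwise we add $b$ to a witness.

To check submodularity, take sets $B$ and $B'$. If one of them has value $R$, monotonicity suffices. Otherwise their witnesses $T$ and $T'$ satisfy $|T\cup T'|\le N/50$, and so

$$\rho(B\cup B')+\rho(B\cap B')\le\psi(T\cup T')+\psi(T\cap T')\le\rho(B)+\rho(B').$$

Thus $r^*(B)=\rho(B)-\rho(\varnothing)$ is the rank function of a matroid $M^*$. We have $\rho(\varnothing)\le\psi(\varnothing)=0$, and $\rho(B)=R$ whenever $|B|>N/50$. This proves the claims about rank and large sets.

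Finally, let $b\in\mathrm{Out}_a(s)$. If $\rho(\mathrm{In}_a(s))=R$, then $\mathrm{In}_a(s)$ spans everything. Otherwise let $T$ be its witness. It suffices to show $\psi(T+b)\le\psi(T)$ when $b\notin T$. For $s'\le s$ we have $\mathrm{In}_a(s')\subseteq T$, so

$$|T\cap P_a(s')|-|\mathrm{In}_a(s')|=|T\cap\mathrm{Out}_a(s')|.$$

This is nondecreasing in $s'$. The maximum defining $\nu_a(T)$ is therefore attained at some $s'\ge s$. There $b\in P_a(s')$, so adding $b$ increases $\nu_a$ by one. No other $\nu_{a'}$ decreases, and $\psi(T+b)\le\psi(T)$ follows. □

Let $M$ be the dual of $M^*$. Its rank function is

$$r(B)=|B|-r^*([N])+r^*([N]\setminus B).\tag{4}$$

Its rank is at most $N-R=0.996N$. It has no loops, because every set of $N-1$ labels spans $M^*$.

**Lemma 10 (An almost full grid can be peeled).** *Under $M$, the set*

$$S=\{(a,b)\in[N]^2:a\ne b,\ t(ab)>\kappa\}$$

*contains no pseudo-cube.*

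*Proof.* Let $G\subseteq S$ be nonempty, and choose $(a,b)\in G$ with the smallest time $s$. After transposing $G$ if necessary, assume $a\to b$. Consider the edge $B=\{b':(a,b')\in G\}$. By minimality of $s$, it is disjoint from $\mathrm{In}_a(s)$. Since $b\in\mathrm{Out}_a(s)$, the complement of $B$ spans $b$ in $M^*$. Equation (4) now gives $r(B)=r(B-b)+1$. So $b$ lies in no circuit inside $B$, and $G$ is not a pseudo-cube. □

*Proof of Proposition 7.* Let Γ be the graph of pairs with time at most κ, and put $\Delta=2000\kappa$. Since Γ has at most $\kappa N$ edges, at most $N/1000$ labels have degree above Δ. Let $Y_0$ be the set of remaining labels, and define

$$n=\left\lfloor\frac{N}{1000(\Delta+1)}\right\rfloor,\qquad F=\{f\in Y_0^n:(f_i,f_j)\in S\text{ for all }i\ne j\}.$$

Thus $F$ consists of the sequences of distinct labels in $Y_0$ that are pairwise nonadjacent in Γ. Each chosen label excludes at most $\Delta+1$ labels. Given at most $n-1$ coordinates, at least $0.998N$ labels remain available for another. Hence $F$ is nonempty, and every edge has at least $0.998N$ labels and rank at most $0.996N$. This gives the stated inequality.

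Every projection of $F$ to two coordinates lies in $S$, so the dimension is at most one by Lemma 10. It equals one because an edge contains a circuit. □

For part 3 of Theorem 1, place independent copies of $F$ on $d$ disjoint blocks of inputs. The resulting class has dimension $d$. Under a uniform target, each of its $nd$ labels is missed with constant probability even when all the others are known. Appendix C converts this into the PAC lower bound.

## 7 Consequences and limitations

**What a combinatorial proof must use.** Hanneke et al. (2026b) ask for a combinatorial proof of their Sauer lemma. Our class has at least $(0.998N)^n$ members, while (2) would allow at most $(n+1)N(0.996N)^{n-1}$. For general matroids, the Sauer bound thus fails by an exponential factor, and the density bound fails by a factor $\Omega(\ell)$. A proof of either bound must use more than peeling and the matroid axioms. This does not exclude combinatorial proofs that use other features of cardinality.

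**Unbounded rank.** Part 2 holds with the same proof when the ranks are finite but not bounded over $x$. For general matroids, finite dimension then fails to imply learnability. Place the classes of Proposition 7, for all ℓ, on disjoint blocks. Extend each hypothesis outside its block by a new label that belongs to no circuit. No pseudo-cube uses that label, so the union has dimension one. By Appendix C, no finite sample size achieves a sufficiently small constant error.

**Products of matroids.** Call a matroid on $[N]^2$ a *square* of $M^*$ if every row and column is a copy of $M^*$. A linear matroid of rank $r$ has a square of rank $r^2$, given by the tensor product. Las Vergnas (1981) showed that general matroids need not have tensor products. Our $M^*$ has rank $\Omega(N)$, yet each of its squares has rank $O(N)$. Indeed, let $G$ be the set of cells not spanned by the at most $(2\kappa+1)N$ cells outside $S$. In every row and column, the complement of $G$ is closed under span. The proof of Lemma 10 then forces $G=\varnothing$.

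**Pairwise conflicts.** If all circuits have two labels, we may take $J=K^2$ in (3). The dependence on ℓ is then logarithmic, and the following example shows that this is nearly necessary.

Take $n\ge2$ inputs. The label at input $i$ consists of a sign $c_i$ and integers $t_{ij}\in[2n]$ for $j\ne i$. The class contains all labelings with $t_{ij}-t_{ji}=c_ic_j$ for $i<j$. A list is feasible if its labels share a sign, so $\ell=(2n)^{n-1}$.

In any nonempty set of patterns on inputs $i$ and $j$, take a label carrying the smallest value of $t_{ij}$ or $t_{ji}$. Its partners all carry the next value and therefore share a sign. Some edge is thus feasible, and the dimension is one. Under a uniform target, $c_i$ can be flipped without changing the other labels unless some $t_{ji}$ equals $1$ or $2n$. That event has probability below $1/2$, so every feasible list misses a hidden label with probability at least $1/4$. Small constant error requires $\Omega(n)=\Omega(\log\ell/\log\log\ell)$ examples.

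**What remains open.** Parts 1 and 3 differ by the factor $\log(2d)$ and the term $d\log(1/\varepsilon)$. For our hard class we may take $J=2^{\ell+1}$, so the bounds match when $\varepsilon\ge2^{-\ell}$. We do not know whether either logarithm is necessary in general.

There is also a coarser extension of the DS dimension, which asks only that every edge be infeasible. It is at least $d$, so our upper bounds hold for it. The pairwise-conflict example has coarser dimension one, but the class of Proposition 7 does not. We do not know whether all matroids admit a bound free of ℓ in terms of this larger parameter. We also do not treat agnostic rates.

## 8 Conclusion

One dimension characterizes list learnability under every downward-closed rule of bounded width. The matroid axioms make fixed-design risk equal to a density, and a linear representation bounds that density by the dimension. Quotas and slot assignments therefore keep the optimal rate of ordinary list learning. Without a representation, density can exceed dimension by a factor of order ℓ, and every learner must pay that factor.

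## A Proof of the conversion lemma

We use two known results for losses in $[0,1]$.

*Suffix averaging* (Aden-Ali et al., 2023, Theorem 2.1). Suppose a predictor is symmetric in its training sample and has total leave-one-out loss at most $D(n)$ on every realizable sample of size $n$, with $D$ nondecreasing. With probability at least $1-\eta$, the predictors trained on prefixes of lengths $n/4,\dots,n-1$ have average risk at most $4.82(D(n)+\log(2/\eta))/n$.

*Relative validation* (Dewasurendra, 2026, Lemma 6). Among $k$ fixed predictors with smallest risk $p$, choose one of least empirical loss on $n$ fresh examples. With probability at least $1-\zeta$, its risk is at most $4p+24\log(2k/\zeta)/n$.

*Proof of Lemma 3.* Let a prediction at $x$ consist of the set $\Lambda(x)$ and a distribution over feasible lists. Its loss on $y$ is zero if $y\notin\Lambda(x)$. Otherwise its loss is the probability that the list misses $y$.

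Given a training sample, discard the examples with $y\notin\Lambda(x)$. If the test input is among the remaining inputs, return its observed label. Otherwise apply the fixed-design rule for the set consisting of the remaining inputs and the test input. Return the empty list if the rule is undefined.

This predictor is symmetric. In a leave-one-out evaluation, discarded examples and repeated inputs incur no loss. Every other example is evaluated on the same design, namely the set of retained inputs of the full sample. The total loss is therefore at most $D(n)$.

Apply suffix averaging with $\eta=\delta/3$, and let $\bar p$ be the resulting bound. Generate a feasible predictor by choosing a uniform prefix length and then drawing one list at each input. Its expected risk is at most $\bar p$, so its risk is at most $4\bar p$ with probability at least $3/4$. Among $k=\lceil\log_4(3/\delta)\rceil$ independent candidates, one has this property except with probability $\delta/3$.

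Validation with $\zeta=\delta/3$ returns a candidate of risk at most $16\bar p+24\log(6k/\delta)/n$. Its true error exceeds this risk by at most $\mathrm{err}_P(\Lambda)$. □

## B Proof of the barrier lemma

Put $\eta=10^{-4}$. A *schedule* is a set $A\subseteq[N]$ with integers $s_a>\kappa$ for $a\in A$ whose sum $\sigma=\sum_a s_a$ is at most $N$. Such a set has $|A|\le N/\kappa$. A schedule is determined by $A$ and by the set of partial sums of the $s_a$. Both are subsets of $[N]$ of size at most $N/\kappa$, so there are at most $(e\kappa)^{2N/\kappa}$ schedules.

**Concentration.** For a fixed schedule, define

$$X_1=\sum_{a\in A}|P_a(s_a)|,\qquad X_2=\sum_{a\in A}|\mathrm{In}_a(s_a)|,\qquad X_3=\Big|\bigcup_{a\in A}P_a(s_a)\setminus A\Big|.$$

A label $b\ne a$ belongs to $\mathrm{In}_a(s)$ with probability $(s-1)/(2N)$. It belongs to $P_a(s)$ with probability $(s-\tfrac12)/N$. Hence

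$$\mathbb EX_1\le\sigma,\qquad \mathbb EX_2\ge\frac\sigma2-\frac N\kappa.$$

For $b\notin A$, the events $b\in P_a(s_a)$ are independent over $a$, and their probabilities sum to $p=(\sigma-|A|/2)/N$. Their union has probability at least $p-p^2/2$. Therefore

$$\mathbb EX_3\ge(N-|A|)\left(p-\frac{p^2}2\right)\ge\sigma-\frac{\sigma^2}{2N}-\frac{2N}\kappa.$$

The variables $X_1$ and $X_2$ are sums of independent contributions from unordered pairs. The variable $X_3$ is a sum of independent contributions from labels outside $A$. All contributions lie in $[0,2]$ and each sum has mean at most $N$, so each variance is at most $2N$. By Bernstein's inequality, each sum deviates from its mean by more than $\eta N/2$ with probability at most $2\exp(-\eta^2N/20)$.

Choose κ so that $2/\kappa\le\eta/2$ and $2\log(e\kappa)/\kappa\le\eta^2/40$. By a union bound, with probability $1-o(1)$ every schedule satisfies

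$$X_1\le\sigma+\eta N,\qquad X_2\ge\frac\sigma2-\eta N,\qquad X_3\ge\sigma-\frac{\sigma^2}{2N}-\eta N.\tag{5}$$

The expected number of pairs with time at most κ is at most $\kappa N/2$. With probability at least $1/2$, there are at most $\kappa N$ of them. Fix an outcome with this property and (5).

**Two bounds on forced dependencies.** For a set $T$ and a schedule, put

$$Z=\sum_{a\in A}\big(|T\cap P_a(s_a)|-|\mathrm{In}_a(s_a)|\big).$$

A label that lies in $j\ge1$ of the sets $P_a(s_a)$ contributes at most $\mathbf 1_T+(j-1)$ to $\sum_a|T\cap P_a(s_a)|$. That sum is therefore at most $|T|+X_1-X_3$. It is also at most $X_1$. By (5),

$$Z\le|T|-\frac\sigma2+\frac{\sigma^2}{2N}+3\eta N,\tag{6}$$

$$Z\le\frac\sigma2+2\eta N.\tag{7}$$

**The barrier.** Let $|T|\le N/50$. Let $A$ consist of the labels with $\nu_a(T)>0$, and choose a maximizer $s_a>\kappa$ for each. Applying (5) to a schedule with one element gives

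$$\frac{s_a}2-\eta N\le|\mathrm{In}_a(s_a)|<|T|,$$

so $s_a\le N/20$.

Suppose $\sum_{a\in A}s_a>N/20$. A minimal subset of $A$ with sum above $N/20$ is then a schedule with $N/20<\sigma\le N/10$. Its value of $Z$ is positive, because every term is. But (6) gives

$$Z\le(0.02-0.025+0.00125+0.0003)N<0,$$

a contradiction.

Thus all of $A$ is a schedule with $\sigma\le N/20$. Averaging (6) and (7) yields

$$\sum_a\nu_a(T)=Z\le\frac{|T|}2+\frac{\sigma^2}{4N}+\frac52\eta N\le\frac{|T|}2+\frac N{1000}.$$

If also $|T|\ge N/100$, then $\psi(T)\ge N/200-N/1000=N/250$. □

## C PAC lower bounds

All the lower bounds use one observation. Draw the target uniformly from a finite set of patterns, and suppose every feasible list misses at least a γ fraction of every edge in direction $x$. Condition on the training inputs, the learner's seed, and the target's labels at all inputs other than $x$. If $x$ was not sampled, the learner's list at $x$ is now fixed and the true label is uniform on an edge. The learner therefore misses at $x$ with probability at least γ.

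### C.1 Necessity of finite dimension

Consider a pseudo-cube on $k$ inputs. The inputs are distinct, since a repeated input has only singleton edges. Every edge $e$ is infeasible, so a feasible list covers at most $\min\{\ell,|e|-1\}$ of its labels. The observation applies with $\gamma=1/(\ell+1)$.

Use the uniform distribution on these inputs. With at most $k/2$ examples, each input is unseen with probability at least $1/2$. Some target thus forces expected error at least $1/(2\ell+2)$. A PAC learner has expected error at most $\varepsilon+\delta$. If $k$ is unbounded, no finite sample size works when $\varepsilon+\delta<1/(2\ell+2)$.

### C.2 Proof of Theorem 1, part 3

Take $M$, $F$, and $n$ from Proposition 7. The domain has $d$ blocks of $n$ inputs and one anchor. Let $\mathcal H$ contain all functions that have a fixed label at the anchor and follow some vector of $F$ on each block.

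A pseudo-cube cannot use the anchor. By projection, it cannot use two inputs from one block. Choosing one input and one circuit from each block gives a pseudo-cube on $d$ inputs. The dimension is therefore exactly $d$.

Draw the target uniformly from $\mathcal H$. The observation applies at every other input with $\gamma=1/500$. Assume $\varepsilon\le\gamma/16$ and $\delta\le\gamma^2$, and put $p=8\varepsilon/\gamma\le1/2$. Give the anchor mass $1-p$.

First spread the remaining mass uniformly over the other $nd$ inputs. Let $W\in[0,1]$ be the fraction of them that the learner misses. If the sample size is $m\le nd/(2p)$, each is unseen with probability at least $1/2$, so $\mathbb EW\ge\gamma/2$. Hence $W\ge\gamma/4$ with probability at least $\gamma/4>\delta$. On that event the error is at least $p\gamma/4=2\varepsilon$. By averaging, some fixed target defeats the learner. Thus

$$m_{\mathcal H,\mathcal A}(\varepsilon,\delta)>\frac{nd}{2p}=\Omega\left(\frac{\ell d}\varepsilon\right).$$

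Next put the remaining mass on a single input. The learner misses there with probability at least $\gamma(1-p)^m\ge\gamma e^{-2pm}$, and a miss costs $p>\varepsilon$. Hence

$$m_{\mathcal H,\mathcal A}(\varepsilon,\delta)\ge\frac{\log(\gamma/\delta)}{2p}\ge\frac{\log(1/\delta)}{4p}=\Omega\left(\frac{\log(1/\delta)}\varepsilon\right).$$

Averaging the two bounds completes the proof. □
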